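# The Cost of Optimization in Hierarchical Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax simple regret of noisy optimization with the Hutter–Osborne sum kernel on every tree-structured parameter space of bounded depth. We give one explicit formula for adaptive algorithms and one for fixed designs, and show that the two can differ polynomially.

## 1 Introduction

The task is to maximize an unknown function $g$ on $\mathcal X=\prod_{i=1}^D\mathcal X_i$, where each $\mathcal X_i$ is either $[0,1]$ or a finite set with at least two values. The dimensions form a forest with $h$ levels, with the roots at level 1. Only categorical dimensions have children, and $\mathrm{ch}(i,a)$ denotes the children attached to value $a$ of dimension $i$. Each child is attached to exactly one value. Roots are always *active*, and $c\in\mathrm{ch}(i,a)$ is active iff $i$ is active and $x_i=a$. An inactive dimension is read as having the value $\bot$.

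We use the sum kernel of Hutter and Osborne (arXiv:1310.5738),
$$k=\sum_{i=1}^D\tau_i^2\,\kappa(d_i),$$
where $d_i$ is a distance on $\mathcal X_i\cup\{\bot\}$ with $d_i(a,\bot)=\omega_i$ for all $a\in\mathcal X_i$. For a real dimension, $d_i$ is the Euclidean distance under the embedding
$$z_i(a)=\omega_i(\sin\pi\rho_ia,\ \cos\pi\rho_ia),\qquad z_i(\bot)=0 .$$
For a categorical dimension, distinct values lie at a common distance in $(0,\sqrt2\,\omega_i]$. The hyperparameters $\omega_i,\rho_i\in(0,1]$ and $\tau_i>0$ may vary with $i$. The function $\kappa$, with $\kappa(0)=1$, is a fixed Matérn covariance of smoothness $\nu>0$, exponentiated quadratic, or rational quadratic.

The unit ball $\mathcal G$ of the reproducing kernel Hilbert space (RKHS) of $k$ consists of the sums $g=\sum_ig_i$ with $\sum_i\|g_i\|^2\le1$, where $g_i$ lies in the RKHS of $\tau_i^2\kappa(d_i)$. Put
$$\sigma_i^2=\tau_i^2\bigl(1-\kappa(\omega_i)\bigr),\qquad \Delta_i^2=\max_{a,a'\in\mathcal X_i}\tau_i^2\bigl(1-\kappa(d_i(a,a'))\bigr).$$
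For $a,a'\in\mathcal X_i$, the reproducing property gives
$$|g_i(a)-g_i(\bot)|\le\sqrt2\,\sigma_i\|g_i\|,\qquad |g_i(a)-g_i(a')|\le\sqrt2\,\Delta_i\|g_i\|.\tag{1}$$
We assume that $\sum_{i\text{ active}}\sigma_i^2\le1$ at every $x$, which is weaker than the usual normalization $k(x,x)\le1$. Then $\max g-\min g\le3$ for all $g\in\mathcal G$.

An evaluation at $x$ returns $g(x)$ plus independent $\mathcal N(0,1)$ noise. A possibly randomized algorithm makes $T$ evaluations and recommends a point $\hat x$. We want to know
$$r(T)=\inf_{\text{algorithms}}\ \sup_{g\in\mathcal G}\ \mathbb E\bigl[\max g-g(\hat x)\bigr].$$
We also want to know $r_{\rm fix}(T)$, the same infimum over *fixed designs*, whose evaluation points do not depend on the observations. The answers are stated in terms of two definitions.

**Definition 1.** Each dimension has weighted *atoms*.

- A real dimension $i$ has an atom of weight $w_{i,1}=\Delta_i$. If $\kappa$ is Matérn, it has a further atom of weight $w_{i,n}=\tau_i(\omega_i\rho_i/n)^\nu$ for each $n\ge2$.
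- A categorical dimension $i$ has an atom of weight $w_{i,a}=(\Delta_i^2+S_{i,a}^2)^{1/2}$ for each value $a$. Here $S_{i,a}^2$ is the largest possible sum of $\sigma_c^2$ over the active proper descendants $c$ of $i$ when $x_i=a$.

**Definition 2.** A *pattern* of type $(b_1,m_1,\dots,b_q,m_q)$ and weight $w$ is a regular piece of the hierarchy, chosen as follows. Choose $b_1$ roots. For $j<q$, choose $m_j$ values of each chosen level-$j$ dimension, and $b_{j+1}$ children attached to each of these values. Finally, choose $m_q$ atoms of weight at least $w$ from each chosen level-$q$ dimension. Write
$$A_j=b_1\cdots b_j,\qquad M_j=m_1\cdots m_{j-1},\qquad B=A_q,\qquad N=BM_{q+1}.$$

A pattern thus has $N$ atoms, and $B$ of its level-$q$ dimensions can be active together. Define
$$R(T)=\max_{\text{patterns}}\ \max_{1\le p\le q}\ \min\left\{w\sqrt{\frac{B}{M_p}},\ \sqrt{\frac{NA_p}{T}}\right\},\qquad R_{\rm fix}(T)=\max_{\text{patterns}}\ \min\left\{w\sqrt B,\ \sqrt{\frac{NB}{T}}\right\}.$$
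Let $L=\log_2(4D\bar mT)$, where $\bar m$ is the largest number of values of a categorical dimension (1 if there is none). Throughout, $C$ denotes a constant that depends only on $\kappa$ and $h$ and may change between occurrences. For a vector, $|\cdot|$ is the Euclidean norm.

**Theorem 3.** *For every such hierarchy, all such hyperparameters and every $T\ge1$,*
$$\frac{R(T)}{CL^{18h}}\le r(T)\le CL^{7h}R(T),\qquad \frac{R_{\rm fix}(T)}{C}\le r_{\rm fix}(T)\le CL^{7h}R_{\rm fix}(T).$$

The level $p$ describes a trade-off. Spreading the norm of $g$ over the $M_p$ alternatives above level $p$ lowers the attainable height to $w\sqrt{B/M_p}$. In return, every alternative has to be examined, and the errors made in $A_p$ simultaneously active subtrees add up. This raises the cost of accuracy $\varepsilon$ from $N/\varepsilon^2$ to $NA_p/\varepsilon^2$. A fixed design faces the greatest height and the greatest cost at once.

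As an example, consider choosing among $m\ge2$ learning algorithms that have $b$ real hyperparameters each.

**Corollary 4.** *Let one root have $m$ values at mutual distance $\sqrt2$, each with $b$ real children. Let $\kappa$ be Matérn and $\omega_i=\rho_i=1$. Let $\tau_i^2$ be $1/2$ at the root and $1/(2b)$ elsewhere. For $T\ge m^2b^2$, up to logarithmic factors,*
$$r(T)\approx\left(\frac{mb+m^{\beta}b^2}{T}\right)^{\frac{\nu}{2\nu+1}},\qquad r_{\rm fix}(T)\approx\left(\frac{mb^2}{T}\right)^{\frac{\nu}{2\nu+1}},\qquad \beta=\max\Bigl\{0,\,1-\frac1{2\nu}\Bigr\}.$$

*Proof.* Patterns with $q=1$ contribute at most $\sqrt{m/T}$. Among the others it suffices to take type $(1,m',b,n)$, for which the best $w\sqrt B$ is of order $n^{-\nu}$. Optimizing over $n$ gives $(m'b/T)^{\nu/(2\nu+1)}$ for $p=1$ and $(m'^{\,1-1/(2\nu)}b^2/T)^{\nu/(2\nu+1)}$ for $p=2$. For $R_{\rm fix}$ it gives $(m'b^2/T)^{\nu/(2\nu+1)}$. Now maximize over $1\le m'\le m$. ∎

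On a cube of fixed dimension, the optimal Matérn and exponentiated quadratic rates are due to Scarlett, Bogunovic and Cevher (arXiv:1706.00090) and Vakili et al. (arXiv:2108.09262). There, sampling by maximum posterior variance is nearly optimal. That rule is a fixed design, so Corollary 4 shows that it can lose a polynomial factor on a hierarchy. Ma and Blaschko (arXiv:2010.03171) prove regret upper bounds for an additive kernel on trees in which a configuration is a single path. Maiti et al. (arXiv:2504.00461) treat tree-form decision sets, and Ma and Scarlett (arXiv:2610.11082) treat general kernels. Both concern cumulative regret, whose lower bounds do not carry over to $r(T)$.

The closest work is that of Maiti, Xu and Jamieson (arXiv:2605.15663) on linear bandits. They characterize fixed designs by a Gaussian width and prove adaptive lower bounds for multi-task bandits, which are one-level categorical hierarchies. They also obtain a polynomial gain from adaptivity on a union of Euclidean balls by first estimating norms. Our algorithm applies this idea recursively. The same idea appears in Heinrich's work on adaption in parametric integration (J. Complexity, 2024).

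Our lower bound nests two known tools: moment matching (Lepski, Nemirovski and Spokoiny, Probab. Theory Related Fields, 1999; Cai and Low, Ann. Statist., 2011; Wu and Yang, Ann. Statist., 2019) and indistinguishability amplification (Maurer, Pietrzak and Renner, CRYPTO 2007). We do not treat product kernels or general DAGs, and the logarithmic factors grow exponentially with the depth.

The proof uses two properties of each dimension, one for the lower bounds and one for the upper bounds.

**Definition 5.** Dimension $i$ *has bumps* if, whenever it has $m$ atoms of weight at least $w$, there are $\lceil m/2\rceil$ functions $\phi_\ell:\mathcal X\to[-1,1]$ with disjoint supports such that:

1. Every $\sum_\ell\theta_\ell\phi_\ell$ is a sum of components $g_c$ belonging to $i$ and its descendants, with $g_c(\bot)=0$ and $\sum_c\|g_c\|^2\le C|\theta|^2/w^2$.
2. The maximum of $\sum_\ell\theta_\ell\phi_\ell$ over the points where $i$ is active is either $\max_\ell(\theta_\ell)_+$ for all $\theta$, or $\max_\ell|\theta_\ell|$ for all $\theta$.

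For the second property, we will give each dimension a reference distribution $\mu_i$ on $\mathcal X_i$. For $g=\sum_ig_i\in\mathcal G$, define recursively
$$f_i(a)=g_i(a)-g_i(\bot)+\sum_{c\in\mathrm{ch}(i,a)}\mu_c(f_c),$$
where $\mu(f)=\int f\,d\mu$. By telescoping,
$$g(x)=\text{const}+\sum_{i\text{ active}}\bigl(f_i(x_i)-\mu_i(f_i)\bigr).\tag{2}$$
Let $E_i$ be the sum of $\|g_c\|^2$ over $i$ and its descendants. Let $w_{\max}$ be the largest weight of any atom, and put $w_0=w_{\max}/(DT)$.

**Definition 6.** A *block* of size $n$ and weight $w$ for dimension $i$ consists of $n$ functions $\chi_\ell$ and $n$ pairs of probability measures $\mu_\ell^\pm$ on $\mathcal X_i$, none depending on $g$. We require that $i$ has at least $n/C$ atoms of weight at least $w$, and that the coefficients $\theta_\ell=\mu_\ell^+(f_i)-\mu_\ell^-(f_i)$ satisfy
$$\sum_\ell|\chi_\ell|\le C,\qquad \sum_\ell\theta_\ell^2\le Cw^2E_i .$$
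Dimension $i$ *has an expansion* if there are at most $CL$ blocks, each of weight at least $w_0$, whose terms $\theta_\ell\chi_\ell$ sum to $f_i-\mu_i(f_i)$ with uniform error at most $Cw_0$.

Sections 2 and 3 establish both properties for the two kinds of dimension. Sections 4 to 6 deduce Theorem 3.

## 2 Bounded Real Dimensions

Let $\mathcal X_i=[0,1]$, and let $\mu_i$ be the point mass at 0. The arc $z_i$ spans an angle of at most $\pi$, so
$$2\omega_i\rho_i|a-a'|\le|z_i(a)-z_i(a')|\le\pi\omega_i\rho_i|a-a'|.\tag{3}$$
The components are the functions $g_i=\tau_iF\circ z_i$ with $F$ in the RKHS of $\kappa$ on $\mathbb R^2$, and $\|g_i\|$ is the least norm of such an $F$. For Matérn $\kappa$ that space is $H^{\nu+1}(\mathbb R^2)$, with an equivalent norm. Working in the plane keeps our constants independent of $\omega_i$ and $\rho_i$.

**Proposition 7.** *Every real dimension has bumps.*

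*Proof.* Suppose that $m$ atoms have weight at least $w$.

Case 1: $m=1$ and the atom is the first one. Take
$$\phi=\tau_i^2\bigl(\kappa(d_i(\cdot,1))-\kappa(d_i(\cdot,0))\bigr)/\Delta_i^2 .$$
Since $\kappa$ is decreasing and the endpoints are the farthest pair, $|\phi|\le1$. Moreover $\phi(1)=1$, $\phi(0)=-1$, $\phi(\bot)=0$ and $\|\phi\|^2=2/\Delta_i^2$.

Case 2: $\kappa$ is Matérn and $w_{i,n}\ge w$ for some $n\ge\max\{m,2\}$. Fix a smooth $\psi:\mathbb R^2\to[0,1]$ supported in the open unit disc, with $\psi(0)=1$. Put $\varrho=\omega_i\rho_i/n$ and
$$\psi_\ell=\psi\bigl((\cdot-z_i(\ell/n))/\varrho\bigr),\qquad \ell=1,\dots,\lceil m/2\rceil .$$
By (3), these functions have disjoint supports and vanish at $z_i(0)$. They also vanish at the origin. We have $\|\sum_\ell\theta_\ell\psi_\ell\|_{H^s}\le C\varrho^{1-s}|\theta|$ for integers $0\le s\le\lceil\nu\rceil+1$ by scaling, and hence for $s=\nu+1$ by interpolation. So $\phi_\ell=\psi_\ell\circ z_i$ satisfies $\|\sum_\ell\theta_\ell\phi_\ell\|\le C|\theta|/w_{i,n}$, and the maximum of this sum is $\max_\ell(\theta_\ell)_+$. ∎

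**Proposition 8.** *Every real dimension has an expansion.*

*Proof.* Here $f_i-\mu_i(f_i)=g_i-g_i(0)$. Write $g_i=\tau_iF\circ z_i$ with $F$ of least norm.

Case 1: $\kappa$ is exponentiated or rational quadratic. Its spectral measure has an exponential moment. By Cauchy–Schwarz, $F$ extends holomorphically to a fixed tube around $\mathbb R^2$, with gradient at most $C\|g_i\|$. So $g_i-g_i(0)$ is holomorphic on a fixed complex neighbourhood of $[0,1]$ and bounded there by $C\tau_i\omega_i\rho_i\le C\Delta_i$. The last inequality uses (3) and $1-\kappa(u)\ge u^2/C$ on $[0,2]$.

Interpolation at Chebyshev nodes therefore converges geometrically, and $\lceil CL\rceil$ nodes $a_\ell$ give error at most $Cw_0$. The Lagrange polynomials $\chi_\ell$ are bounded by 2. By (1), each term $(g_i(a_\ell)-g_i(0))\chi_\ell$ is a block of size 1 and weight $\Delta_i$. If $\Delta_i<w_0$, no blocks are needed.

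Case 2: $\kappa$ is Matérn. For a dyadic interval $I$, let $P_I$ interpolate at $2\lceil\nu\rceil+1$ equally spaced points of $I$ by trigonometric polynomials of degree at most $\lceil\nu\rceil$ in $\pi\rho_ia$. The Lagrange functions are products of ratios of sines of angles in $[-\pi/2,\pi/2]$, so they are bounded by $C$ on $I$. Also, $P_I$ reproduces $Q\circ z_i$ for every bivariate polynomial $Q$ of degree at most $\lceil\nu\rceil$.

We use the Bramble–Hilbert lemma (for fractional orders see Dupont and Scott, Math. Comp., 1980). Together with Sobolev embedding it gives, for a disc $U$ of radius $\varrho$,
$$\inf_{\deg Q\le\lceil\nu\rceil}\ \sup_U|F-Q|\le C\varrho^\nu|F|_{H^{\nu+1}(U)} .$$
For $|I|=2^{-j}$, apply this to the disc of radius $\pi\omega_i\rho_i2^{-j}$ around the image of the midpoint of $I$. By (3), these discs cover the corresponding arcs and have bounded overlap. Hence
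$$\sum_{|I|=2^{-j}}\sup_I|g_i-P_Ig_i|^2\le C\tau_i^2(\omega_i\rho_i2^{-j})^{2\nu}\|g_i\|^2.\tag{4}$$

Block 0 is the Lagrange expansion of $P_{[0,1]}g_i-g_i(0)$. It has bounded size and weight $\Delta_i$ by (1), and we omit it if $\Delta_i<w_0$.

Block $j\ge1$ collects, over the intervals $I$ of length $2^{-j}$ with parents $I'$, the Lagrange expansions on $I$ of $P_Ig_i-P_{I'}g_i$. Its coefficients are the values of $g_i-P_{I'}g_i$ at the nodes of $I$. Each is the integral of $g_i$ against a signed measure of mass zero and bounded variation. After we move a constant factor into $\chi_\ell$, this measure is a difference of two probability measures. By (4), we obtain a block of size at most $C2^j$ and weight $w_{i,2^j}$. At least $2^j-1$ atoms have that weight or more.

Keep the blocks up to the first $J\ge0$ with $w_{i,2^{J+1}}<w_0$. Then $J\le CL$, and (4) bounds the remaining error by $Cw_0$. ∎

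## 3 Categorical Dimensions

Now let $\mathcal X_i$ be finite, and take $\mu_i(a)\propto w_{i,a}^{-2}$. Choosing a value changes $g$ both directly and by switching descendants on. The two terms of $w_{i,a}^2$ measure these two effects.

**Proposition 9.** *Every categorical dimension has bumps.*

*Proof.* For any dimension $c$, the components that vanish at $\bot$ form an RKHS on $\mathcal X_c$ with kernel
$$k_c^0(a,a')=\tau_c^2\bigl(\kappa(d_c(a,a'))-\kappa(\omega_c)^2\bigr).$$
Each of our $\kappa$ is a mixture of Gaussians, so $\kappa(\sqrt2u)\ge\kappa(u)^2$ by Jensen's inequality. Thus $k_c^0(a,a')\ge0$ whenever $d_c(a,a')\le\sqrt2\,\omega_c$.

Keep $\lceil m/2\rceil$ of the $m$ given values, which leaves at least one value of $i$ unused. For each kept value $a$ we define $\phi_a$ as follows.

Case 1: $\Delta_i\ge S_{i,a}$. Let $\phi_a$ be the indicator that $i$ is active and equals $a$. The matrix $k_i^0$ is $\Delta_i^2I$ plus a nonnegative multiple of the all-ones matrix. So a combination of these indicators has squared norm at most $\sum_a\theta_a^2/\Delta_i^2\le2\sum_a\theta_a^2/w^2$.

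Case 2: $\Delta_i<S_{i,a}$. Choose a point $y$ attaining $S_{i,a}$ whose real coordinates all equal $1/2$. Let $J$ be the set of proper descendants of $i$ that are active at $y$, and put
$$\phi_a(x)=\frac{\sum_{c\in J}k_c^0(x_c,y_c)}{\sum_{c\in J}k_c^0(y_c,y_c)},$$
where a dimension inactive at $x$ contributes zero. Every value of $c$ is within $\sqrt2\,\omega_c$ of $y_c$, so $0\le\phi_a\le1=\phi_a(y)$. The squared norms of the components sum to the reciprocal of the denominator, which is at most $S_{i,a}^{-2}\le2/w^2$. Different values $a$ use different descendants.

In both cases $\phi_a$ is nonnegative, has maximum 1, and vanishes unless $i$ is active and equals $a$. Since some value is unused, the maximum in Definition 5 is $\max_a(\theta_a)_+$. ∎

**Proposition 10.** *Every categorical dimension has an expansion.*

*Proof.* Let $\bar g$ be the unweighted average of $g_i$ on $\mathcal X_i$. On vectors of sum zero the Gram matrix acts as $\Delta_i^2I$, so $\sum_a(g_i(a)-\bar g)^2\le\Delta_i^2\|g_i\|^2$.

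The number $u_a=\sum_{c\in\mathrm{ch}(i,a)}\mu_c(f_c)$ is the expected sum of $g_c(x_c)-g_c(\bot)$ over the active descendants below $a$, when their values follow the reference distributions. By (1) and Cauchy–Schwarz, $u_a^2\le2S_{i,a}^2\sum_{c\text{ below }a}\|g_c\|^2$. Since the weighted mean minimizes the weighted sum of squares,
$$\sum_a\frac{(f_i(a)-\mu_i(f_i))^2}{w_{i,a}^2}\le\sum_a\frac{(g_i(a)-\bar g+u_a)^2}{w_{i,a}^2}\le4E_i .$$

For $s\ge0$, form a block of weight $2^sw_0$ from the values with $w_{i,a}\in[2^sw_0,2^{s+1}w_0)$. Take $\chi_a$ to be the indicator of $a$, $\mu_a^+$ the point mass at $a$, and $\mu_a^-=\mu_i$. At most $CL$ blocks are nonempty. At the remaining values the error is at most $2w_0$. ∎

## 4 Adaptive Upper Bound

View a type $(b_1,m_1,\dots,b_q,m_q)$ as a regular forest with $b_1$ roots. A *node* at level $j<q$ has $m_j$ *branches*, each containing $b_{j+1}$ child nodes. A node at level $q$ has $m_q$ *leaves*.

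A *selection* under a level-$q$ node is one of its leaves. A selection under any other node is the union of one selection under each child in a single branch. A *full selection* is the union of one selection under each root. A level-$j$ node has $N_j$ leaves below it, and each selection under it contains $B_j$ of them, where
$$N_j=\frac N{A_jM_j},\qquad B_j=\frac B{A_j}.$$
For $\theta$ indexed by the leaves, let $\|\theta\|_u$ be the largest sum of $|\theta_\ell|$ over a selection under $u$. Let $\|\theta\|_*$ be the largest such sum over a full selection.

**Reduction to regular forests.** Sort all blocks into classes according to four labels: the level $q$ of their dimension, their position in that dimension's list of blocks, the dyadic range $[w,2w)$ of their weight, and the dyadic range of their size. This gives at most $CL^3$ classes, each with at most one block per dimension.

A class spans a subforest of the hierarchy. Split the class according to the dyadic range of the number of children, in this subforest, attached to each level-$(q-1)$ value. Split again according to the number of values that each level-$(q-1)$ dimension retains, and continue upwards. Each split moves whole subtrees, so it preserves the counts lower down. We end with at most $CL^{2h+1}$ classes, in each of which corresponding branching numbers agree within a factor of 2.

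Pad each class with zero coefficients to a regular forest. Its coefficient vector satisfies $|\theta|\le Cw$, because the $E_i$ at one level sum to at most 1. By Definition 6, its type is entrywise within a factor $C$ of the type of a pattern of weight $w$. The same holds for every smaller type. Replacing $\theta$ by an estimate $\hat\theta$ changes the right side of (2) by at most $C\|\hat\theta-\theta\|_*$.

**Queries.** A *query* is a vector $v$ with entries in $\{0,\pm1\}$, supported in a full selection. We answer it with two evaluations, ignoring padded leaves. Draw $x$ from $\prod_i\mu_i$, and reset the ancestors of the dimensions involved so that these dimensions are active. Form $x^+$ and $x^-$ by redrawing the dimension of each leaf $\ell$ in the support from $\mu_\ell^+$ and $\mu_\ell^-$ respectively, exchanging the two if $v_\ell=-1$. By (2), the difference $Y$ of the two observations has mean $\langle v,\theta\rangle$. It is the sum of a term bounded by 3 and an $\mathcal N(0,2)$ variable. In particular, $\|\theta\|_*\le3$.

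Procedures at the children in one branch, or at the roots, can run *in parallel*. If they request $v_c$, draw independent uniform signs $s_c$, query $\sum_cs_cv_c$, and return $s_cY$ to $c$. Given the past, this answer has mean $\langle v_c,\theta\rangle$, and it has the same absolute value as $Y$. The construction can be nested.

By Azuma's inequality for sub-Gaussian increments, an average of $n$ answers to the same request is accurate to $C\sqrt{L/n}$ with high probability. Here *high probability* means failure probability $2^{-C'L}$, for a constant $C'$ as large as we need. We use only $2^{O(L)}$ such events, and assume below that they all hold.

**The procedure.** Let $u$ be a level-$j$ node and $t>0$. Write $E$ for the squared Euclidean norm of $\theta$ under $u$, and $E_a$ for the part in branch $a$. The procedure $\mathrm{Est}(u,t)$ estimates $\theta$ under $u$ as follows.

1. If $t<m_j$, return zero.
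2. Otherwise, if $j=q$, query each leaf $\lceil CLt/m_q\rceil$ times, so that its average is accurate to $\sqrt{m_q/t}$. Soft-threshold the averages by this amount.
3. Otherwise, compute estimates $\hat E_a\ge0$ such that $\hat E_a\le16E_a$ for every branch, and $\hat E_a\ge E_a/(C_1L)$ whenever $E_a\ge N_j/(B_jt)$. Put
$$t_a=t\left(\frac1{m_j}+16C_1L\,\frac{\hat E_a}{\sum_{a'}\hat E_{a'}}\right),$$
with $0/0=0$. For each branch $a$ in turn, run $\mathrm{Est}(c,t_a)$ in parallel at its children.

To obtain $\hat E_a$, let $v$ be a uniformly random selection through branch $a$ with independent uniform signs. Then $Z=\langle v,\theta\rangle$ has $\mathbb EZ^2=E_a/(m_{j+1}\cdots m_q)$. Since $N_j/B_j=m_j\cdots m_q$, Proposition 17 in the appendix, with $s=t/m_j$, supplies $\hat E_a$ from $CL^4t/m_j$ queries. As $\sum_at_a\le CLt$, the procedure uses at most $CL^{4+q-j}t$ queries.

**Proposition 11.** *The output of $\mathrm{Est}(u,t)$ satisfies $|\hat\theta_\ell-\theta_\ell|\le|\theta_\ell|$ at every leaf, and*
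$$\|\hat\theta-\theta\|_u\le3\sum_{p=j}^q\min\left\{\frac{A_p}{A_j}\Bigl(\frac{M_pN_p}{M_jt}\Bigr)^{1/2},\ \Bigl(\frac{A_p}{A_j}\Bigr)^{3/4}\Bigl(\frac{N_pB_pE}{t}\Bigr)^{1/4}\right\}.\tag{5}$$

*Proof.* The first claim holds both for the zero estimate and for soft thresholding. It implies that the error is at most $\sqrt{B_jE}$. Hence, whenever the error is also at most $3\sqrt{N_j/t}$, taking a geometric mean bounds it by the term $p=j$ of (5). We use induction from level $q$ upwards.

Case 1: $t<m_j$. The error is at most $3\le3\sqrt{N_j/t}$.

Case 2: $t\ge m_j$ and $j=q$. The error is at most $2\sqrt{m_q/t}=2\sqrt{N_q/t}$.

Case 3: $t\ge m_j$ and $j<q$. The error is a maximum over branches. A branch with $E_a<N_j/(B_jt)$ has error at most $\sqrt{B_jE_a}\le\sqrt{N_j/t}$. Any other branch has $t_a\ge t/m_j$ and $E_a/t_a\le E/t$. Sum the inductive bounds over its $b_{j+1}$ children. By Hölder's inequality, the fourth roots of their squared norms sum to at most $b_{j+1}^{3/4}E_a^{1/4}$. This gives the terms $p>j$ of (5). ∎

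**Proposition 12.** $r(T)\le CL^{7h}R(T)$.

*Proof.* For one class, run $\mathrm{Est}(\cdot,t)$ in parallel at the roots. Sum (5) over the roots as in Case 3, and use also $\|\hat\theta-\theta\|_*\le\sqrt B\,|\theta|$. This gives $\|\hat\theta-\theta\|_*\le C\max_p\varepsilon_p$, where
$$\varepsilon_p=\min\left\{w\sqrt B,\ \Bigl(\frac{NA_p}t\Bigr)^{1/2},\ \Bigl(\frac{w^2BNA_p}{M_pt}\Bigr)^{1/4}\right\}.$$
Put $\Gamma=w^2B/\varepsilon_p^2\ge1$, so that $\varepsilon_p^2\le(NA_p/t)\min\{1,\Gamma/M_p\}$. We can decrease $m_1,\dots,m_{p-1}$ so that their product $M'$ lies between $\frac12\min\{M_p,\Gamma\}$ and $\Gamma$. To do so, keep the factors while the product is at most $\Gamma$, lower the next factor just enough, and set the rest to 1. The new type has $N'=NM'/M_p$ leaves, and
$$\varepsilon_p\le\sqrt2\,\min\Bigl\{w\sqrt{B/M'},\ \sqrt{N'A_p/t}\Bigr\}\le CR(t).$$

Take $t=T/(CL^{3h+4})$, so that all classes together use at most $T$ evaluations. Since $R(t)\le\sqrt{T/t}\,R(T)$, formula (2) yields an estimate of $g$, up to an additive constant, with uniform error at most $CL^{7h}R(T)+CDw_0$. Recommend a point that maximizes this estimate to within $w_0$.

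The expansions also give $\max g-\min g\le CDLw_{\max}$, so the failure event adds at most $Cw_{\max}/T=CDw_0$ to the expected regret. Finally, a one-atom pattern gives $R(T)\ge\min\{w_{\max},T^{-1/2}\}$. We have $w_{\max}\le C$, because some bump has norm at most $C/w_{\max}$ and oscillation at least 1. Thus $Dw_0\le CR(T)$. ∎

## 5 Adaptive Lower Bound

Fix a pattern and take bumps for its level-$q$ dimensions. Definition 5 allows two kinds of maximum. Keeping the majority kind from the bottom upwards, we may assume that only one kind occurs. This reduces each branching number by a factor of at most 2. From now on the leaves are the bumps, and the type refers to this smaller forest.

Write $g_\theta=\sum_\ell\theta_\ell\phi_\ell$. Then
$$\|g_\theta\|\le C|\theta|/w,\qquad \max g_\theta=V(\theta),\tag{6}$$
where $V(\theta)$ is the largest sum of $(\theta_\ell)_+$, or of $|\theta_\ell|$, over a full selection. At any $x$, the nonzero bumps lie in a single full selection.

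We will construct two priors on $\theta$ that give $V$ different means but cannot be told apart. All priors are finitely supported. For a finitely supported signed measure $P$, let
$$\|P\|_t=\sup\Bigl\|\sum_\theta P(\theta)\,\mathbb P_\theta\Bigr\|_1 .$$
The supremum is over algorithms that make at most $t$ evaluations, $\mathbb P_\theta$ is the law of the transcript under $g_\theta$, and $\|\cdot\|_1$ is the total variation norm. The *gap* of a pair $(P^0,P^1)$ is $\mathbb E_{P^1}V-\mathbb E_{P^0}V$.

Distances between priors add up over simultaneously active subtrees, so we need them to be very small. The next proposition makes them exponentially small while keeping most of the gap.

**Proposition 13.** *Let $K\ge1$ be an integer, and let priors $P_s^0,P_s^1$ satisfy $\|P_s^1-P_s^0\|_{nt}\le1/(2n)$ for $s=1,\dots,n$. For $\alpha\in[0,1]$, let $Q_\alpha$ be the law of the sum of independent draws from the $n$ priors $(1-\alpha)P_s^0+\alpha P_s^1$. Put $\Phi(\alpha)=\mathbb E_{Q_\alpha}V$. Then there are finite mixtures $Q^0,Q^1$ of the $Q_\alpha$ with $\|Q^1-Q^0\|_t\le2^{-K}$ and gap at least*
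$$\Phi(1/n)-\Phi(0)-\frac{4K^2}n\max\Phi .$$

*Proof.* Let $\Pi$ be the best uniform approximation to $\Phi$ on $[0,1]$ by a polynomial of degree at most $K$, and let $e$ be its error. Then $|\Pi|\le2\max\Phi$, so Markov's inequality for polynomials gives $|\Pi'|\le4K^2\max\Phi$. Hence $2e$ is at least the displayed quantity.

There are finitely supported probability measures $\zeta_0,\zeta_1$ on $[0,1]$ with equal moments up to order $K$ and $\int\Phi\,d(\zeta_1-\zeta_0)=2e$. If $e>0$, normalize the divided difference on the $K+2$ Chebyshev alternation points. If $e=0$, take $\zeta_0=\zeta_1$. Mixing $Q_\alpha$ over these measures defines $Q^0$ and $Q^1$, with gap $2e$.

Now give the algorithm a separate oracle for each of the $n$ summands. Averaging $n$ evaluations of each and adding the averages simulates one evaluation of the sum. So $nt$ evaluations per oracle suffice. Expand $\bigotimes_s\bigl(P_s^0+\alpha(P_s^1-P_s^0)\bigr)$ in powers of $\alpha$ and integrate against $\zeta_1-\zeta_0$. Terms of degree at most $K$ vanish, and the others receive coefficients of absolute value at most 1. By Proposition 18 in the appendix,
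$$\|Q^1-Q^0\|_t\le\sum_{l>K}\binom nl(2n)^{-l}\le2^{-K}.\qquad∎$$

Fix a level $p$, and put $\varrho=\min\{w\sqrt{B/M_p},\sqrt{NA_p/T}\}$. Set
$$K=\lceil C_0L\rceil,\quad n_0=2^{10}K^4,\quad \eta=\frac{8^{-h}}{n_0},\quad n=\frac{32K^2}\eta,\quad \delta=D2^{-K},$$
with $C_0=C_0(h)$ so large that $\delta\le1/(4n)$. In particular $\delta\le\eta$.

Call a level $j\le p$ *wide* if $b_j\ge8L/\eta^2$. At every other level $j\le p$, reduce $b_j$ to 1. This lowers $\varrho$ by a factor of at most $CL^{9h}$. While $p>1$ and $b_p=1$, replace $p$ by $p-1$, which does not lower $\varrho$. We may thus assume that every level $j\le p$ is wide or has $b_j=1$, and that $p$ is wide or equals 1.

Fix an amplitude $\lambda>0$. A *needle* under a level-$p$ node is a vector with independent uniform entries $\pm\lambda$ on a uniformly random selection under that node, and zeros elsewhere.

**Proposition 14.** *Let $j\le p$ be wide or equal to 1. Under a level-$j$ node there are priors $P^0,P^1$ with gap at least $8^{-(p-j+1)}\lambda B_j$ and*
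$$\|P^1-P^0\|_{t_j}\le\frac{A_p}{A_j}\,2^{-K},\qquad\text{where}\quad t_j=\frac{M_pN_p}{M_j\,(16n^3)^{p-j+1}\lambda^2B_p^2}.$$
*For both priors, the part of $\theta$ under each level-$p$ node is a sum of at most $n_0$ needles.*

*Proof.* We use induction from level $p$ upwards.

Case 1: $j=p$. A needle contains each leaf with probability $B_p/N_p$, and at most $B_p$ bumps under the node are nonzero at any $x$. So $\mathbb E\,g_\theta(x)^2\le\lambda^2B_p^2/N_p$. By convexity and the chain rule, the Kullback–Leibler divergence of the transcript law under zero from that under a random needle is at most $t\lambda^2B_p^2/(2N_p)$ after $t$ evaluations. By Pinsker's inequality, the two priors are within $1/(2n_0)$ in $\|\cdot\|_{n_0t_p}$.

Apply Proposition 13 to $n_0$ copies of this pair. We have $\Phi(0)=0$ and
$$\Phi(\alpha)\le(B_p\,\mathbb E|\theta|^2)^{1/2}\le\sqrt{n_0}\,\lambda B_p .$$
One needle has $\mathbb EV\ge\lambda B_p/2$. Since $V$ is convex, adding independent centred needles cannot lower this. At $\alpha=1/n_0$ some needle is present with probability at least $1/2$, so $\Phi(1/n_0)\ge\lambda B_p/4$. The gap is therefore at least $(1/4-4K^2/\sqrt{n_0})\lambda B_p=\lambda B_p/8$.

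For the inductive step, suppose that the claim holds at a wide level $j>1$. Let $j'<j$ be the nearest wide level, or 1 if there is none. Call the $b_j$ level-$j$ nodes in one branch a *group*, and put independent copies of the level-$j$ priors under them. Changing one node at a time, and simulating the others, shows that the two resulting group priors are within
$$b_j(A_p/A_j)2^{-K}=(A_p/A_{j'})2^{-K}\le\delta$$
in $\|\cdot\|_{t_j}$. Under either group prior, $V$ is a sum of $b_j$ independent variables in $[0,W/b_j]$, where $W=n_0\lambda B_{j'}$. Denote its two means by $v_0$ and $v_0+\varepsilon$. Then
$$\varepsilon\ge8^{-(p-j+1)}\lambda B_{j'}\ge\eta W .$$
A level-$j'$ node has $m=M_j/M_{j'}\le D$ groups below it, and at most one of them is active at any $x$. Also $t_{j'}\le mt_j/(16n^3)$.

Case 2: $m<n$. Then $t_{j'}\le t_j$. Use the priors of one group, and set the other groups to zero.

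Case 3: $m\ge n$. Form $n$ disjoint batches of $m'=\lfloor m/n\rfloor\ge m/(2n)$ groups each, and set any remaining groups to zero. Under $P_s^0$, the groups in batch $s$ independently follow group prior 0. Under $P_s^1$, one of them, chosen uniformly, follows group prior 1 instead.

Consider an algorithm with $t$ evaluations, and a group $G$ in the batch. Let $\Omega_G$ be the event that $G$ is active in more than $t_j$ evaluations. If we stop the algorithm just before $\Omega_G$ occurs, it can be simulated from at most $t_j$ evaluations of that group's function alone. So changing the prior of $G$ moves the stopped law by at most $\delta$. It therefore moves the full law by at most $\delta+2\mathbb P^0(\Omega_G)$, where $\mathbb P^0$ is the law under $P_s^0$. As the groups are mutually exclusive, $\sum_G\mathbb P^0(\Omega_G)\le t/t_j$. Averaging over $G$ with $t=nt_{j'}$ gives
$$\|P_s^1-P_s^0\|_{nt_{j'}}\le\delta+\frac{2nt_{j'}}{m't_j}\le\frac1{2n}.$$

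Proposition 13 applies, and $V$ is now the maximum of the group values. Hoeffding's lemma gives
$$\Phi(0)\le v_0+W\sqrt{\frac{\ln m}{2b_j}}\le v_0+\frac{\eta W}4\le v_0+\frac\varepsilon4 .$$
At $\alpha=1/n$, some group follows prior 1 with probability at least $1/2$. Conditionally on which groups do so, the expected maximum is at least the largest mean. Hence $\Phi(1/n)\ge v_0+\varepsilon/2$. Finally, $4K^2\max\Phi/n\le\eta W/8\le\varepsilon/8$. The new priors have gap at least $\varepsilon/8$ and are within $2^{-K}$ in $\|\cdot\|_{t_{j'}}$. ∎

**Proposition 15.** $r(T)\ge R(T)/(CL^{18h})$.

*Proof.* Put independent copies of the level-1 priors under the $b_1$ roots. The resulting pair has $0\le V\le W=n_0\lambda B$ and gap $\varepsilon\ge8^{-h}\lambda B=\eta W$. The two priors are within $\delta$ in $\|\cdot\|_{t_1}$. Moreover,
$$t_1\ge\frac{NA_p}{(16n^3)^h(\lambda B)^2},\qquad |\theta|^2\le A_pM_p\,n_0^2\lambda^2B_p=n_0^2(\lambda B)^2\frac{M_p}B .$$
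Choose $\lambda B=\varrho/(CL^{9h})$ with $C$ large. Then $t_1\ge2T$, and $g_\theta\in\mathcal G$ by (6).

Take an algorithm with $T$ evaluations and worst-case expected regret $r$. Evaluate its recommendation $T$ more times, average, and clip the average to $[0,W]$. This gives $\hat V$ with $\mathbb E|\hat V-V|\le r+T^{-1/2}$ under each prior. The two means of $\hat V$ differ by at most $W\delta/2\le\varepsilon/2$. Therefore
$$r(T)+T^{-1/2}\ge\varepsilon/4\ge\varrho/(CL^{9h}).\tag{7}$$

It remains to remove the term $T^{-1/2}$. Let $\phi$ be the average of the bumps in one full selection. Then $|\phi|\le1$, $\max\phi-\min\phi\ge1$ and $\|\phi\|\le C/(w\sqrt B)$. For $u=\min\{w\sqrt B,T^{-1/2}\}/C$, the functions $\pm u\phi$ lie in $\mathcal G$ and their transcript laws are within $1$ in $\|\cdot\|_1$. Their regrets at any point sum to at least $u$, so $r(T)\ge u/4$.

If $w\sqrt B\le T^{-1/2}$, this already gives $r(T)\ge\varrho/C$. Otherwise $T^{-1/2}\le Cr(T)$, and (7) gives $r(T)\ge\varrho/(CL^{9h})$. Restore the factor $CL^{9h}$ lost in reducing the pattern, and maximize over patterns and $p$. ∎

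## 6 Fixed Designs

A fixed design cannot move its budget towards the branches that carry the norm of $g$. The following proposition completes the proof of Theorem 3.

**Proposition 16.** $R_{\rm fix}(T)/C\le r_{\rm fix}(T)\le CL^{7h}R_{\rm fix}(T)$.

*Proof.* For the upper bound, give each class of Section 4 a budget of $t=T/(CL^{2h+1})$ queries. The zero estimate has $\|\cdot\|_*$-error at most $\min\{3,Cw\sqrt B\}$.

If $t\ge LN/B$, we may instead query independent uniform full selections $v$ with independent uniform signs, and estimate $\theta_\ell$ by the average of $(N/B)v_\ell Y$. This estimate is unbiased, and $v_\ell\ne0$ with probability $B/N$. By Bernstein's inequality, with high probability every coordinate is accurate to $C\sqrt{LN/(Bt)}$. The error is then at most $C\sqrt{LNB/t}$. If $t<LN/B$, the zero estimate also meets this last bound.

Using whichever estimate has the smaller bound gives error at most $C\sqrt L\,R_{\rm fix}(t)$. We conclude as in Proposition 12.

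For the lower bound, take a pattern with bumps as in (6). Let $\mathcal S$ be a uniformly random full selection, and let $g=\lambda\sum_{\ell\in\mathcal S}s_\ell\phi_\ell$ with independent uniform signs. The regret equals
$$\lambda\sum_{\ell\in\mathcal S}\bigl(\max(s_\ell\phi_\ell)-s_\ell\phi_\ell(\hat x)\bigr).$$
Each summand is nonnegative, and its values for $s_\ell=1$ and $s_\ell=-1$ add up to at least 1.

Let $T_\ell$ be the number of design points in the support of $\phi_\ell$. Given the design, $\mathcal S$ and the other signs, flipping $s_\ell$ moves the law of the observations by at most $2\lambda\sqrt{T_\ell}$ in $\|\cdot\|_1$. So the summand has conditional mean at least $(1-\lambda\sqrt{T_\ell})/2$. The design is independent of $\mathcal S$, whence $\mathbb E\sum_{\ell\in\mathcal S}T_\ell\le TB^2/N$. By Cauchy–Schwarz, the expected regret is at least
$$\frac{\lambda B}2\Bigl(1-\lambda\sqrt{TB/N}\Bigr).$$
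Take $\lambda=\min\{w/\sqrt B,\sqrt{N/(BT)}\}/C$ with $C$ large. Then $g\in\mathcal G$ by (6), and the claim follows. ∎

## A Proof of auxiliary estimates

**Proposition 17.** *Let $Z$ be a random variable with $|Z|\le3$ and $\mathbb EZ^2=v$. Suppose that we can draw independent copies of $Z$ and query each repeatedly, as in Section 4. For $1\le s\le T$, at most $CL^4s$ queries give an estimate $\hat v\ge0$ such that, with high probability, $\hat v\le16v$, and also $\hat v\ge v/(CL)$ if $v\ge1/s$.*

*Proof.* Put $\lambda_j=3\cdot2^{-j}$, and let $J\le CL$ be the least index with $\lambda_J^2\le1/(2s)$. Let $H$ be a large constant times $L$. By Chernoff's bounds, a binomial variable with mean $\mu$ lies between $(\mu-H)/2$ and $2\mu+H/2$ with high probability.

For $j=1,\dots,J$, draw $n_j=\lceil32JHs\lambda_j^2\rceil$ copies. Measure each to accuracy $\lambda_j/4$, using $\lceil CL/\lambda_j^2\rceil$ queries. The total cost is at most $CL^4s$. Let $X_j$ count the measurements of absolute value at least $3\lambda_j/4$. Then $X_j$ lies between the number of copies with $|Z|\ge\lambda_j$ and the number with $|Z|\ge\lambda_j/2$. Output
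$$\hat v=\max\{\lambda_j^2X_j/n_j:\ X_j\ge H\},$$
or zero if this set is empty.

If $X_j\ge H$, then $X_j\le4n_j\mathbb P(|Z|\ge\lambda_j/2)\le16n_jv/\lambda_j^2$. Hence $\hat v\le16v$.

Now suppose that $v\ge1/s$, and put $p_j=\mathbb P(|Z|\ge\lambda_j)$. Since $v\le\lambda_J^2+4\sum_j\lambda_j^2p_j$, some $j$ has $\lambda_j^2p_j\ge v/(8J)$. For this $j$ we have $n_jp_j\ge4H$, so $X_j\ge n_jp_j/4\ge H$. Thus $\hat v\ge v/(32J)$. ∎

The last proposition is a version of the product theorem of Maurer, Pietrzak and Renner. We include a proof for our setting.

**Proposition 18.** *Let $P_1,\dots,P_n$ be finitely supported signed measures. Let an algorithm have separate oracles for $g_{\theta_1},\dots,g_{\theta_n}$, and let it call oracle $s$ at most $t_s$ times, in any adaptive order. Then the integral of its transcript law against $\bigotimes_sP_s$ has total variation norm at most $\prod_s\|P_s\|_{t_s}$.*

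*Proof.* We may assume that the $t_s$ are integers, and that the algorithm is deterministic and uses all its calls. Let $\varphi$ be the standard normal density, and put $P^{x,y}(\theta)=P(\theta)\,\varphi(y-g_\theta(x))$. Conditioning on the first observation gives
$$\|P\|_0=\Bigl|\sum_\theta P(\theta)\Bigr|,\qquad \|P\|_t=\sup_x\int\|P^{x,y}\|_{t-1}\,dy .$$
Near-optimal continuations can be chosen measurably in $y$, because on a fixed finite support the seminorm $\|\cdot\|_{t-1}$ is a supremum over countably many algorithms.

We use induction on $\sum_st_s$. When this sum is zero, the claim is an equality. Otherwise, suppose that the first call is to oracle $s$ at $x$. By the inductive hypothesis, the norm is at most
$$\int\|P_s^{x,y}\|_{t_s-1}\,dy\ \prod_{s'\ne s}\|P_{s'}\|_{t_{s'}}\le\prod_{s'}\|P_{s'}\|_{t_{s'}}.\qquad∎$$
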